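# A SHORT PROOF OF LOOKAHEAD STABILIZATION AND ACCELERATION IN SMOOTH GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lookahead optimizer can make an unstable equilibrium of a game attracting, and it can speed up convergence to a stable one. The paper *Characterizing Lookahead Dynamics of Smooth Games* proves these two effects by separate constructions in plane geometry. It then uses Shafer-type arctangent inequalities to find an admissible synchronization period. We give a shorter proof under the same hypotheses. Its main observation is that accelerating a dominant eigenvalue $\lambda$ is the same problem as stabilizing $1/\lambda$, with the averaging weights exchanged. Expanding one square therefore proves both effects, and gives conditions that are necessary as well as sufficient. The existence of a period needs only $\sin\theta/\theta\to1$. The same argument proves that paper's four theorems on bilinear games, three of them with a wider range of periods.

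## 1 INTRODUCTION

Gradient methods in games often circle an equilibrium without approaching it. Lookahead (Zhang et al., 2019) counters this rotation by running a base method for $k$ steps and averaging the result with the starting point. Chavdarova et al. (2021) found it very effective for training generative adversarial networks.

Anonymous (2020), called *the source* below, explained this behavior through the Jacobian of the base method. Its main result, Theorems 9–11, has three parts. Lookahead preserves stable equilibria. It stabilizes an unstable equilibrium when $k$ lies in a window determined by the eigenvalues. It accelerates convergence to a stable equilibrium when $k$ lies in a similar window. For small learning rates, these windows contain an integer if the relevant imaginary parts differ by a factor less than 3.

We reprove all of this without using any lemma of the source. Our contributions are the following.

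- We deduce acceleration from stabilization through the identity
$$1-\alpha+\alpha z=z\big(\alpha+(1-\alpha)z^{-1}\big).$$
Both theorems then rest on one classical scalar computation. No figure, chord length or law of sines is needed.
- We replace the source's longest proof, the existence of a period, by one estimate of the window's length.
- We obtain the bilinear theorems for simultaneous gradient descent, proximal point and extragradient from a single observation about powers of a complex number.

Theorems 5–11 carry the same numbers as in the source. **The complete proof of the main result is in Appendices C.2, C.3 and C.6.** Its only outside input is the textbook principle of linearized stability, which the source also uses. We do not treat the source's supplementary Propositions 12–13 on avoiding unstable points.

## 2 PRELIMINARIES

Appendix A collects the notation.

### 2.1 Smooth Games

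In a smooth game, player $i$ controls a block $\mathbf x_i$ of $\mathbf x\in\mathbb R^d$ and has a smooth cost $f_i(\mathbf x)$. A *Nash equilibrium* is a point where no player can lower its cost by changing only its own block.

**Definition 1 (Dynamics).** A *dynamics* is a differentiable map $F:\mathbb R^d\to\mathbb R^d$, which is iterated. Its *equilibria* are its fixed points.

### 2.2 First-Order Methods

Let $V=(\nabla_{\mathbf x_1}f_1,\dots,\nabla_{\mathbf x_n}f_n)$ and let $\eta>0$ be the learning rate. Simultaneous gradient descent, proximal point and extragradient send $\mathbf x$ to $\mathbf x'$, where

$$
\begin{aligned}
\mathrm{GD_{Sim}}:&\quad \mathbf x'=\mathbf x-\eta V(\mathbf x),\\
\mathrm{PP_{Sim}}:&\quad \mathbf x'=\mathbf x-\eta V(\mathbf x'),\\
\mathrm{EG_{Sim}}:&\quad \mathbf x'=\mathbf x-\eta V(\mathbf x-\eta V(\mathbf x)).
\end{aligned}
$$

In $\mathrm{GD_{Alt}}$, the players take their gradient steps in turn.

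### 2.3 Lookahead Optimizer

For an integer period $k\ge1$ and a rate $\alpha\in(0,1)$, the Lookahead dynamics of $F$ is
$$G=(1-\alpha)\,\mathrm{id}+\alpha F^k.$$
Suppose $F(\mathbf x^*)=\mathbf x^*$ and put $X=\nabla F(\mathbf x^*)$. Then $G(\mathbf x^*)=\mathbf x^*$, and by the chain rule $\nabla G(\mathbf x^*)$ equals
$$M_\alpha:=(1-\alpha)I+\alpha X^k. \tag{1}$$
Triangularizing $X$ shows that the eigenvalues of $M_\alpha$ are the numbers $w_\alpha(\lambda^k)$, where $\lambda$ runs over the eigenvalues of $X$ and
$$w_\alpha(z):=1-\alpha+\alpha z.$$

### 2.4 Related Work

Averaging a linear iteration with the identity is known in numerical analysis as extrapolation. Its convergence theory is classical; see, for example, Yeyios (1981) and Hughes Hallett (1986). The stabilization test in Lemma 2(b) belongs to that theory, and we claim no novelty for it. The square we expand is also the basic computation for Krasnosel'skiĭ–Mann iterations, which Pethick et al. (2023) used to prove global convergence of Lookahead in structured games.

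The closest works are the source and Ha & Kim (2022), which both give a spectral and geometric account of local stabilization and acceleration. The reduction (1), the windows and the factor 3 are taken from the source. Our detailed comparisons are with its proofs; for Ha & Kim (2022) we rely on the abstract and later accounts.

Chavdarova et al. (2021) prove local convergence when $\rho(X)<1$ and analyze $k=2$ on a bilinear game. Sanyal & Chavdarova (2025) and Sanyal et al. (2026) obtain the condition $\alpha<1-1/k$ for gradient descent on bilinear games, through a continuous-time model and a small-step expansion, respectively. Stabilizing ill-conditioned bilinear games is therefore already known to be possible. The preprint *PAPF* (2027) studies how much a two-step filter can gain when the base map is firmly nonexpansive. We know of no earlier proof that derives Lookahead acceleration from stabilization of the reciprocal eigenvalues.

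## 3 SPECTRAL CONTRACTION AND BILINEAR GAMES

We first show the link between the two effects in a two-dimensional game and state it for arbitrary matrices (Section 3.1). We then treat general bilinear games (Section 3.2).

### 3.1 A Simple Bilinear Game

Consider
$$\min_{x_1\in\mathbb R}\max_{x_2\in\mathbb R}\ x_1x_2. \tag{2}$$
Gradient descent multiplies $x_1+ix_2$ by $1+i\eta$ and spirals outward. Proximal point divides it by $1-i\eta$ and spirals inward. Repairing the first method turns out to be equivalent to improving the second.

**Proposition 1.** *In game (2), Lookahead over $\mathrm{GD_{Sim}}$ with parameters $(k,\alpha)$ converges to the origin from every starting point if and only if a Lookahead step over $\mathrm{PP_{Sim}}$ with parameters $(k,1-\alpha)$ contracts strictly more than $k$ steps of $\mathrm{PP_{Sim}}$.*

The reason is the identity
$$w_\alpha(z)=z\,w_{1-\alpha}(1/z)\qquad(z\neq0). \tag{3}$$
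It has nothing to do with this particular game, and it yields the following lemma. Here $\lambda_{\ge1}(X)$ is the set of eigenvalues of modulus at least 1, and $\lambda_{\max}(X)$ is the set of eigenvalues of largest modulus.

**Lemma 2 (One test for both effects).** *Let $X$ be a square matrix and $k\ge1$, and define $M_\alpha$ by (1).*

*(a) If $\rho(X)\le1$ and no eigenvalue satisfies $\lambda^k=1$, then $\rho(M_\alpha)<1$ for every $\alpha\in(0,1)$.*

*(b) We have $\rho(M_\alpha)<1$ for all small enough $\alpha>0$ if and only if $\Re(\lambda^{k})<1$ for every $\lambda\in\lambda_{\ge1}(X)$.*

*(c) Suppose $\rho(X)>0$. We have $\rho(M_\alpha)<\rho(X)^k$ for all $\alpha<1$ close enough to 1 if and only if $\Re(\lambda^{-k})<1$ for every $\lambda\in\lambda_{\max}(X)$.*

It remains to choose $k$. For non-real $\lambda$, write $\theta(\lambda)=|\operatorname{Arg}\lambda|\in(0,\pi)$. For a finite nonempty set $S$ of non-real numbers, define its *window* and its *imaginary conditioning* by
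$$W(S)=\left(\frac{\pi}{2\min_S\theta},\ \frac{3\pi}{2\max_S\theta}\right),\qquad \kappa(S)=\frac{\max_S|\Im\lambda|}{\min_S|\Im\lambda|}.$$
For sets closed under conjugation, these are exactly the quantities in the source.

**Lemma 3 (Admissible periods).**

*(a) If the integer $k$ lies in $W(S)$, then $\Re(\lambda^{k})<0$ and $\Re(\lambda^{-k})<0$ for every $\lambda\in S$.*

*(b) For each $K\in[1,3)$ there is $\delta>0$ such that $W(S)$ contains a positive integer whenever $\kappa(S)\le K$ and all points of $S$ are within distance $\delta$ of 1.*

*(c) Fix a square matrix $J$. For all small enough $\eta>0$, every nonempty set $S$ of non-real eigenvalues of $I-\eta J$ with $\kappa(S)<3$ has a positive integer in its window.*

Part (c) is the source's existence statement. Part (b) also applies to Jacobians that depend nonlinearly on $\eta$.

### 3.2 General Bilinear Games

Let $A\ne0$, and consider
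$$\min_{\mathbf x_1}\max_{\mathbf x_2}\ \mathbf x_1^TA\mathbf x_2-\mathbf b_1^T\mathbf x_1-\mathbf b_2^T\mathbf x_2, \tag{4}$$
where $A^T\mathbf x_1^*=\mathbf b_2$ and $A\mathbf x_2^*=\mathbf b_1$ for some $\mathbf x_1^*,\mathbf x_2^*$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme nonzero singular values of $A$.

In this subsection, *converges* means that every orbit converges to a Nash equilibrium. Components in the kernels of $A^T$ and $A$ never move. *Accelerates* means that $\rho(M_\alpha)<\rho(X)^k$, where $X$ is the matrix of the base method on the remaining coordinates.

One further observation handles all three simultaneous methods. It is not needed for the main result in Section 4.

**Lemma 4 (Short periods).** *Let $\mu$ be non-real with $\Re\mu\le1$. If $k\ge2$ and $k\theta(\mu)\le3\pi/2$, then $\Re(\mu^k)<1$.*

**Theorem 5 (Convergence for $\mathrm{GD_{Alt}}$).** *Let $\eta<2/\sigma_{\max}$. Suppose $k\arccos(1-\eta^2\sigma^2/2)\notin2\pi\mathbb Z$ for every nonzero singular value $\sigma$. Then Lookahead over $\mathrm{GD_{Alt}}$ converges for every $\alpha\in(0,1)$.*

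**Theorem 6 (Convergence for $\mathrm{GD_{Sim}}$).** *Lookahead over $\mathrm{GD_{Sim}}$ converges for all small enough $\alpha$ if*
$$2\le k\le\frac{3\pi}{2\arctan(\eta\sigma_{\max})}.$$

**Theorem 7 (Acceleration for $\mathrm{PP_{Sim}}$).** *Lookahead over $\mathrm{PP_{Sim}}$ converges for all $\eta,k,\alpha$. It accelerates for $\alpha$ close enough to 1 if*
$$2\le k\le\frac{3\pi}{2\arctan(\eta\sigma_{\min})}.$$

**Theorem 8 (Acceleration for $\mathrm{EG_{Sim}}$).** *If $\eta<1/\sigma_{\max}$, Lookahead over $\mathrm{EG_{Sim}}$ converges for all $k,\alpha$. It accelerates for $\alpha$ close enough to 1 if*
$$\eta\le\frac1{\sqrt2\,\sigma_{\max}}\qquad\text{and}\qquad 2\le k\le\frac{3\pi}{2\arctan\frac{\eta\sigma_{\min}}{1-\eta^2\sigma_{\min}^2}}.$$

These statements contain the source's Theorems 5–8. Each of its lower bounds has the form $k>\pi/(2\arctan t)$ with $t>0$, which forces $k\ge2$. Its upper endpoints in Theorems 6–7 equal ours. In Theorem 8 it assumes $\eta<1/(2\sigma_{\max})$ and has $1-\eta\sigma_{\min}$ in place of $1-\eta^2\sigma_{\min}^2$, which gives a smaller upper endpoint.

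## 4 THE LIMIT POINTS OF LOOKAHEAD DYNAMICS

We now state the main result, for an arbitrary dynamics.

**Definition 2 (Stability).** An equilibrium $\mathbf x^*$ is *Lyapunov stable* if, for each neighborhood $U$ of $\mathbf x^*$, all orbits starting close enough to $\mathbf x^*$ remain in $U$. It is *locally asymptotically stable* if, in addition, all orbits starting close enough converge to it.

**Definition 3 (Local rate).** The *convergence factor* $r(F)$ at $\mathbf x^*$ is the supremum of $\limsup_t\|F^t(\mathbf x)-\mathbf x^*\|^{1/t}$ over orbits converging to $\mathbf x^*$. Since one step of $G$ costs $k$ steps of $F$, we say that $G$ *accelerates* $F$ if $r(G)^{1/k}<r(F)$.

In the next three theorems, $\mathbf x^*$ is an equilibrium of $F$, $X=\nabla F(\mathbf x^*)$, and $G$ is the Lookahead dynamics with parameters $(k,\alpha)$.

**Theorem 9 (Preservation of stability).** *Suppose $\mathbf x^*$ is Lyapunov stable for $F$ and no eigenvalue of $X$ satisfies $\lambda^k=1$. Then $\mathbf x^*$ is locally asymptotically stable for $G$, for every $\alpha\in(0,1)$.*

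**Theorem 10 (Local stabilization).** *Suppose $\rho(X)>1$ and $S=\lambda_{\ge1}(X)$ contains no real number. If $k\in W(S)$, then $\mathbf x^*$ is locally asymptotically stable for $G$, for all small enough $\alpha$.*

**Theorem 11 (Local acceleration).** *Suppose $\rho(X)<1$ and $S=\lambda_{\max}(X)$ contains no real number. If $k\in W(S)$, then $G$ accelerates $F$ for all $\alpha$ close enough to 1.*

By Lemma 3(c), a period as in Theorems 10–11 exists when $X=I-\eta J$, the learning rate is small enough, and $\kappa(S)<3$. We do not assume that $X$ is diagonalizable.

## 5 EXAMPLES

**Bilinear game.** Take $\mathrm{GD_{Sim}}$ with $k=2$, and put $s=\eta\sigma$ and $z=(1+is)^2$. Then $1-\Re z=s^2$ and $|1-z|^2=s^2(4+s^2)$. By the scalar test (5) in Appendix C.2, Lookahead converges in game (4) exactly when
$$\alpha<\frac{2}{4+\eta^2\sigma_{\max}^2}.$$
Proposition 1 now gives an acceleration threshold with no further computation. In game (2), period 2 accelerates proximal point exactly when $\alpha>1-2/(4+\eta^2)$.

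**Nonlinear game.** The source tests the payoff $x_1x_2+\epsilon(x_2^2/2-x_2^4/4)$ with $\epsilon=0.01$ and $\eta=0.05$. At the origin, $\mathrm{GD_{Sim}}$ has eigenvalues $\lambda=1+\eta\epsilon/2\pm i\eta\sqrt{1-\epsilon^2/4}$. Thus
$$|\lambda|^2=1+\eta\epsilon+\eta^2>1,\qquad \Re(\lambda^2)=1+\eta\epsilon-\eta^2(1-\epsilon^2/2)<1.$$
The window of Theorem 10 begins above 31, but Lemma 2(b) shows that $k=2$ already stabilizes the origin for small $\alpha$.

## 6 CONCLUSION

Stabilization and acceleration by Lookahead are governed by one half-plane test. Stabilization applies it to $\lambda^k$ near $\alpha=0$, and acceleration applies it to the dominant $\lambda^{-k}$ near $\alpha=1$. Inversion preserves the left half-plane, so the same kind of window serves both purposes. The argument concerns rates near the two endpoints. Finding the best rate is a different problem, in which every eigenvalue can matter.

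## A NOTATION

| Symbol | Meaning |
|---|---|
| $\rho(X)$ | spectral radius of $X$ |
| $\lambda_{\ge1}(X)$, $\lambda_{\max}(X)$ | eigenvalues of modulus at least 1, and of modulus $\rho(X)$ |
| $\theta(\lambda)$ | absolute value of the principal argument of $\lambda$ |
| $w_\alpha(z)$ | $1-\alpha+\alpha z$ |
| $M_\alpha$ | $(1-\alpha)I+\alpha X^k$ |
| $W(S)$, $\kappa(S)$ | window and imaginary conditioning (Section 3.1) |

## B USEFUL FACTS

**Fact (Linearized stability).** *Let $H:\mathbb R^d\to\mathbb R^d$ be differentiable, with $H(\mathbf x^*)=\mathbf x^*$.*

*(i) If $\rho(\nabla H(\mathbf x^*))<1$, then $\mathbf x^*$ is locally asymptotically stable and $r(H)=\rho(\nabla H(\mathbf x^*))$.*

*(ii) If $\rho(\nabla H(\mathbf x^*))>1$, then $\mathbf x^*$ is not Lyapunov stable.*

For the stability statements, see LaSalle (1986, Chapter 7). For the rate, see Ortega & Rheinboldt (1970, 10.1.3–10.1.4).

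## C PROOFS

### C.1 Proof of Proposition 1

Put $\mu=1+i\eta$. The first Lookahead map multiplies distances to the origin by $q=|w_\alpha(\mu^k)|$. By (3) and conjugation, the second multiplies them by $|w_{1-\alpha}(\bar\mu^{-k})|=|\mu|^{-k}q$. Taking $k$ proximal steps multiplies them by $|\mu|^{-k}$. Both assertions therefore say that $q<1$. ∎

### C.2 Proof of Lemma 2

Expanding the square gives $|w_\alpha(z)|^2=1-2\alpha(1-\Re z)+\alpha^2|1-z|^2$. Hence, for $\alpha>0$,
$$|w_\alpha(z)|<1\iff \alpha\,|1-z|^2<2(1-\Re z). \tag{5}$$
These inequalities hold for all small $\alpha>0$ if $\Re z<1$, and for no $\alpha>0$ otherwise. The spectrum is finite, so we may treat the eigenvalues $w_\alpha(\lambda^k)$ of $M_\alpha$ one at a time.

(a) For $z=\lambda^k$ we have $|z|\le1$ and $z\ne1$. So $0<|1-z|^2\le2(1-\Re z)$, and the inequalities in (5) hold for every $\alpha\in(0,1)$.

(b) Apply (5) to $z=\lambda^k$. The condition $\Re(\lambda^k)<1$ is automatic when $|\lambda|<1$.

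(c) If $|\lambda|<\rho(X)$, then $|w_\alpha(\lambda^k)|\to|\lambda|^k<\rho(X)^k$ as $\alpha\to1$. If $|\lambda|=\rho(X)$, then (3) gives
$$|w_\alpha(\lambda^k)|=\rho(X)^k\,|w_{1-\alpha}(\lambda^{-k})|.$$
By (5), the last factor is below 1 for all small $1-\alpha>0$ exactly when $\Re(\lambda^{-k})<1$. ∎

### C.3 Proof of Lemma 3

(a) We have $\pi/2<k\theta(\lambda)<3\pi/2$, so $\Re(\lambda^{\pm k})=|\lambda|^{\pm k}\cos(k\theta(\lambda))<0$.

(b) Choose $c>1$ with $\gamma:=3/c-cK>0$. Since $|\Im\lambda|=|\lambda|\sin\theta(\lambda)$, the ratio $\theta(\lambda)/|\Im\lambda|$ tends to 1 as $\lambda\to1$. Choose $\delta\in(0,\gamma]$ so that this ratio lies in $[1/c,c]$ for all non-real $\lambda$ with $|\lambda-1|\le\delta$.

Put $b=\max_S|\Im\lambda|\le\delta$. On $S$ we have $b/(cK)\le\theta\le cb$, so the length of $W(S)$ is at least
$$\frac{3\pi}{2cb}-\frac{\pi cK}{2b}=\frac{\pi\gamma}{2b}>1.$$
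Thus $W(S)\subset(0,\infty)$ contains an integer.

(c) The eigenvalues of $I-\eta J$ lie within $\eta\rho(J)$ of 1. Each $\kappa(S)$ is a ratio of absolute imaginary parts of eigenvalues of $J$, so it belongs to a finite set independent of $\eta$. Apply (b) with a $K<3$ that bounds all such ratios smaller than 3. ∎

### C.4 Proof of Lemma 4

After conjugating, assume $\Im\mu>0$. If $k\theta(\mu)\ge\pi/2$, then $\Re(\mu^k)\le0$. Otherwise $\mu,\dots,\mu^k$ all lie in the open first quadrant, and for $1\le j<k$,
$$\Re(\mu^{j+1})=\Re\mu\,\Re(\mu^j)-\Im\mu\,\Im(\mu^j)<\Re(\mu^j).$$
As $k\ge2$, this gives $\Re(\mu^k)<\Re\mu\le1$. ∎

### C.5 Proofs of Theorems 5–8

We use the standard singular value reduction (Gidel et al., 2019; Zhang & Yu, 2020), as the source does. Translate $(\mathbf x_1^*,\mathbf x_2^*)$ to the origin and take singular vectors of $A$ as orthonormal bases. All four methods and Lookahead commute with this change of coordinates.

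Up to a constant, the payoff becomes $\sum_j\sigma_ju_jv_j$, summed over the nonzero singular values. The other coordinates never move, and every point with all $u_j=v_j=0$ is a Nash equilibrium. Each method acts linearly on each pair $(u_j,v_j)$. So convergence follows once $\rho(M_\alpha)<1$ on these pairs.

Fix a pair $(u,v)$ with singular value $\sigma$, and put $s=\eta\sigma$. In the coordinate $u+iv$, the map $-\eta V$ is multiplication by $is$. Each simultaneous method is therefore multiplication by a complex number $\lambda$, and has eigenvalues $\lambda,\bar\lambda$. The tests of Lemma 2 are unchanged by conjugation.

*Theorem 5.* The update is a product of $\begin{pmatrix}1&-s\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\s&1\end{pmatrix}$. In either order it has determinant 1 and trace $2-s^2$. Since $0<s<2$, its eigenvalues are $e^{\pm i\arccos(1-s^2/2)}$. Lemma 2(a) applies.

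*Theorem 6.* Here $\lambda=1+is$, so $\Re\lambda=1$ and $\theta(\lambda)=\arctan s\le\arctan(\eta\sigma_{\max})$. Apply Lemma 4 to $\lambda$, and then Lemma 2(b).

*Theorem 7.* Here $\lambda=1/(1-is)$ has modulus below 1, so Lemma 2(a) gives convergence. The modulus is largest exactly when $\sigma=\sigma_{\min}$. We have $\Re(1/\lambda)=1$ and $\theta(1/\lambda)=\arctan s$. Apply Lemma 4 to $1/\lambda$ at $\sigma=\sigma_{\min}$, and then Lemma 2(c).

*Theorem 8.* Here $\lambda=1+is(1+is)=1-s^2+is$, so $|\lambda|^2=1-s^2+s^4$. This is below 1 for $0<s<1$, and Lemma 2(a) gives convergence. It is strictly decreasing on $(0,1/\sqrt2]$, so under the acceleration hypothesis it is largest exactly when $\sigma=\sigma_{\min}$. Moreover,
$$\Re(1/\lambda)=\frac{1-s^2}{1-s^2+s^4}<1,\qquad \theta(1/\lambda)=\arctan\frac{s}{1-s^2}.$$
Apply Lemma 4 to $1/\lambda$ at $\sigma=\sigma_{\min}$, and then Lemma 2(c). ∎

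### C.6 Proofs of Theorems 9–11

Recall from (1) that $\nabla G(\mathbf x^*)=M_\alpha$.

*Theorem 9.* Fact (ii) gives $\rho(X)\le1$. Lemma 2(a) gives $\rho(M_\alpha)<1$, and Fact (i) applies.

*Theorem 10.* Lemma 3(a) gives $\Re(\lambda^k)<0$ on $S$. Lemma 2(b) gives $\rho(M_\alpha)<1$ for small $\alpha$, and Fact (i) applies.

*Theorem 11.* The dominant eigenvalues are non-real, so $\rho(X)>0$. Lemma 3(a) gives $\Re(\lambda^{-k})<0$ on $S$. For $\alpha$ close to 1, Lemma 2(c) gives $\rho(M_\alpha)<\rho(X)^k<1$. By Fact (i), $r(G)<r(F)^k$. ∎

## D REMARKS ON THE SOURCE'S AUXILIARY FORMULAS

These remarks are not used in the proofs. They explain where our formulas differ from the source's.

**Explicit rates.** Test (5) is exactly the stabilization threshold in the source's Lemma 3. We do not reproduce that lemma's acceleration threshold, because it needs correction. With the principal branch of arcsine, it admits no $\alpha<1$. With the obtuse branch, it admits every $\alpha>1/3$ for $X=\operatorname{diag}(-1/2,0)$ and $k=1$, although $\rho(M_\alpha)<1/2$ requires $\alpha>1/2$.

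For $0<\rho(X)<1$, a valid sufficient range is given by
$$(1-\alpha)\,|1-\lambda^{-k}|^2<2\big(1-\Re(\lambda^{-k})\big)\quad\text{for }\lambda\in\lambda_{\max}(X),$$
$$\alpha>\frac{1-\rho(X)^k}{1-|\lambda|^k}\quad\text{for every other eigenvalue }\lambda.$$
The first condition comes from (3) and (5), and the second from the triangle inequality. The source's theorems only ask for $\alpha$ large enough, so their statements are unaffected.

**Proximal point.** The acceleration condition in the source's Proposition 2 should be $\Re((1+i\eta)^k)<1$. Its printed condition allows $k=1$, where Proposition 1 and (5) show that no rate accelerates.

**Extragradient.** The source's proof of Theorem 8 uses the eigenvalues $1-\eta\sigma\pm i\eta\sigma$, whereas the extragradient update has eigenvalues $1-\eta^2\sigma^2\pm i\eta\sigma$. Its printed theorem is nevertheless true, since our Theorem 8 contains it.
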